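# The Privacy Cost of Stealthy Attack Detection in Multi-Agent Control Systems: An Exact Law for Clustered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a monitor must learn about a consensus network in order to detect every attack on at most $f$ of its $N$ agents. The weights are fixed and known to the attacker, and the measurements are linear and noiseless. If $f$ agents lie at distance at least $h$ from the monitored agents, then at least $(f+1)h+f$ Laplacian modes must be observable. This bound is attained exactly when the network consists of cliques of at least $f+2$ agents, neighboring cliques are completely joined, and one clique is monitored. The optimal design hides the consensus value, and its attack-free outputs depend on the topology only through $h$ and a degree bound. For fixed $f$ and a fixed degree bound of at least $8f+12$, on which the number of monitored agents is also capped, the best network therefore discloses $\Theta(\log N)$ modes. We also construct networks of degree $O(f)$ in which every agent detects every such attack while observing $O(f\log^2N)$ modes. Finally, on any $(f+2)$-connected graph of minimum degree $\delta\ge4(f+2)$, observing $O((f+\log\delta)N/\delta)$ modes suffices to detect all such attacks except exponentially decaying ones that are active from the start.

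## I. Introduction

A monitor of a cooperative network should notice any tampering, yet learn little about the agents. These goals conflict, because an unobservable state is also a place where an attack can hide. Bahrami and Jafarnejadsani [1] posed the two goals together for second-order consensus. They asked for scalable detection of stealthy attacks that keeps the initial states, the consensus value and the topology private. This paper determines how much privacy is compatible with detection.

*Literature review:* Detection and identification of malicious agents in linear consensus are governed by vertex connectivity [2], [3], and undetectable attacks correspond to zero dynamics [4]. The generic weights of [2], [3] let the monitor reconstruct the entire state. Conversely, the designs in [5]–[7] restrict observability for privacy but give no detection guarantee.

The frameworks of [1], [8] combine unobservability with topology switching. The hidden subspace certified in [1] is one-dimensional, and detection there relies on trusted observers in every cluster. Two-hop schemes [9], [10] similarly place detectors next to the attackers. Other methods combine privacy and security through added noise [11], [12], and [13] studies their trade-off for a statistical detector. To our knowledge, the least observable dimension compatible with detection has not been determined, and no logarithmic upper bound was known for sparse networks.

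*Statement of contributions:* For fixed weights and at most $f$ compromised agents, we prove four results.

1. A lower bound on the number of observable modes, valid for every graph and all weights (Theorem 1).
2. A design that meets the bound exactly on every clustered network with clusters of at least $f+2$ agents (Theorem 4). It needs no switching, noise, secret or local observer, and it gives a logarithmic law under a degree constraint (Corollary 5).
3. Sparse networks in which every agent monitors the whole system while observing polylogarithmically many modes for fixed $f$ (Theorem 6).
4. A design for arbitrary $(f+2)$-connected graphs of large minimum degree, with a weaker detection guarantee (Theorem 7).

The main construction sends $f+1$ parity checks through the disagreement inside the clusters, where they do not disturb the cluster averages. Its use of one orthonormal frame per cluster is borrowed from connection Laplacians [14].

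Section II formulates the problems, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Preliminaries

**Notation.** We write $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The submatrix of $A$ with rows $X$ and columns $Y$ is $A_{X,Y}$.

**Graph theory.** The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N$ agents. A Laplacian on $\mathcal G$ has symmetric nonnegative weights supported on $\mathcal E$.

We call $\mathcal G$ *clustered* if $\mathcal V$ is partitioned into clusters $\mathcal P_1,\dots,\mathcal P_n$, and there is a connected graph $\mathcal H$ on the clusters such that two distinct agents are adjacent exactly when their clusters are equal or adjacent in $\mathcal H$. We put $N_a=|\mathcal P_a|$ and write $a(i)$ for the cluster of agent $i$.

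**Systems theory.** Given gains $\alpha,\gamma>0$, let $\mathcal D=-(\partial_t^2+\gamma\partial_t)/\alpha$, acting on distributions. Let $P(\lambda)$ be a tall or square polynomial matrix, and let $g$ be the greatest common divisor of its maximal minors. Adjugates and Bézout's identity give a polynomial matrix $Q$ with $QP=gI$. Hence

$$P(\mathcal D)z=0\ \Longrightarrow\ g(\mathcal D)z=0. \tag{1}$$

In particular, $z=0$ if $P(\lambda)$ is injective for every $\lambda\in\mathbb C$.

### B. Problem Statement

**System model.** As in [1], the positions $x$ and velocities $v=\dot x$ obey

$$\ddot x+\gamma\dot x+\alpha Lx=u,\qquad y=Cx, \tag{2}$$

that is, $(L-\mathcal D)x=u/\alpha$. The defender chooses a constant Laplacian $L$ and a matrix $C$ whose nonzero columns belong to the monitored set $\mathcal M$. Velocities of the measured quantities are available as $\dot y$.

**Adversary model.** Fix $1\le f\le N$. An *$f$-attack* is a nonzero, locally integrable input $u$ supported on an unknown fixed set $F$ of at most $f$ agents. The attacker knows the whole design. An attack is *stealthy* on $[0,T]$ if it is nonzero there and its output equals that of some attack-free trajectory. By linearity, this means that some solution of (2) with input $u$ has $y\equiv0$. Falsified measurements are treated in Remark 1.

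**Definition (Security).** The pair $(L,C)$ is *$f$-secure* if no $f$-attack is stealthy on any interval $[0,T]$. It is *weakly $f$-secure* if this holds for all $f$-attacks that vanish on some initial interval $[0,t_a]$ with $t_a>0$.

**Definition (Leakage).** The *leakage*, or number of observable modes, is

$$\ell(L,C)=\operatorname{rank}\operatorname{col}(C,CL,\dots,CL^{N-1}).$$

Let the rows of $O\in\mathbb R^{\ell\times N}$ form a basis of this row space. Without attack, $\mathcal D^ky=CL^kx$. The monitor therefore learns exactly $Ox(0)$ and $Ov(0)$, which are $2\ell$ of the $2N$ initial values.

Small leakage also protects individual agents. Suppose the pairs $(x_i(0),v_i(0))$ are i.i.d. Gaussian. The fraction of the variance of $x_i(0)$ explained by $y$ is the $i$th diagonal entry of the orthogonal projector onto the row space of $O$. These fractions sum to $\ell$.

**Problem 1 (Privacy cost of detection).** Find the least leakage of an $f$-secure design, and attain it while hiding the consensus value and the topology.

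**Problem 2 (Decentralized detection).** Make every agent an $f$-secure monitor of the whole network while keeping the leakage to each agent small.

## III. Privacy Preservation and Attack Detection

### A. Lower Bound on the Leakage

Let $\mathcal V_j$ be the set of agents at distance at least $j$ from $\mathcal M$. Define the *depth*

$$h=\max\{j:|\mathcal V_j|\ge f\}.$$

**Theorem 1 (Unavoidable leakage).** *Let $L$ be any real matrix whose off-diagonal entries are supported on $\mathcal E$.*

*(i) If $(L,C)$ is weakly $f$-secure, then $\ell\ge f(h+1)$.*

*(ii) If $(L,C)$ is $f$-secure, then $\ell\ge(f+1)h+f$.*

*Proof:* See Appendix A.

Thus directed or negative weights cannot beat the bound. Part (i) reflects the classical relation between path lengths and zeros at infinity [15]. The extra $h$ modes in part (ii) are the cost of excluding zero-dynamics attacks.

### B. System Partitioning and Weight Design

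Let $\mathcal G$ be clustered, with all $N_a\ge f+2$ and all degrees at most $d$. Put $m=f+1$ and $\mu=d+1$.

Let $L_0$ have weight $1$ on edges between clusters and weight $(\mu-\sum_{b\sim a}N_b)/N_a\ge1$ on edges inside $\mathcal P_a$. Then $L_0z=\mu z$ whenever $z$ sums to zero on every cluster.

For each cluster, choose a *frame* $\Phi_a\in\mathbb R^{N_a\times m}$ with orthonormal columns orthogonal to $\mathbf 1$. The frames are independent and uniformly distributed. Let column $a$ of $U_j\in\mathbb R^{N\times n}$ be column $j$ of $\Phi_a$, extended by zeros.

Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices of norm at most $1/2$, with off-diagonal entries supported on $\mathcal H$. Set

$$L=L_0+\sum_{j=1}^mU_jA_jU_j^\top. \tag{3}$$

The added term annihilates $\mathbf 1$, respects $\mathcal G$, and has norm at most $1/2$. So $L$ is a Laplacian with weight at least $1/2$ on every edge, and

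$$LU_j=U_j(\mu I+A_j). \tag{4}$$

We call $U_j^\top x$ the $j$th *channel*. A monitor at cluster $o$ measures

$$y_j=e_o^\top U_j^\top x,\qquad j=1,\dots,m. \tag{5}$$

These outputs are combinations of relative positions in $\mathcal P_o$. Denote their output matrix by $C_o$.

Let $\pi_j$ be a monic polynomial with $\pi_j(A_j)e_o=0$. Then

$$q_{ja}(\lambda)=\pi_j(\lambda)\,e_o^\top(\lambda I-A_j)^{-1}e_a$$

is a polynomial for every cluster $a$.

**Proposition 2 (Detection through channels).** *Suppose that, for each $a$ and each $\lambda\in\mathbb C$, at most one of $q_{1a}(\lambda),\dots,q_{ma}(\lambda)$ is zero. Then $(L,C_o)$ is $f$-secure for almost every choice of frames, and $\ell(L,C_o)\le\sum_j\deg\pi_j$.*

*Proof:* See Appendix B.

### C. Centralized Monitoring

We need channels that reach every cluster with few modes. The next lemma supplies them. Its proof uses the standard continued-fraction method for inverse spectral problems on trees [16], with poles shared among the branches.

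**Lemma 3 (Channels of least order).** *Let a tree with root $o$ have height $\eta$. Let*

$$\varphi(\lambda)=\sum_{k=0}^{\eta}\frac{\rho_k}{\lambda-\theta_k},\qquad \theta_0<\dots<\theta_\eta,\quad\rho_k>0,\quad\sum_k\rho_k=1.$$

*There is a symmetric matrix $A$, with off-diagonal entries supported on the tree, such that $e_o^\top(\lambda I-A)^{-1}e_o=\varphi(\lambda)$. Moreover, for every $\lambda\in\mathbb C\setminus[\theta_0,\theta_\eta]$, the matrix $\lambda I-A$ is invertible and row $o$ of its inverse has no zero entry.*

*Proof:* See Appendix C.

**Theorem 4 (Exact privacy cost).** *Let $\mathcal G$ be clustered, with at least two clusters, all $N_a\ge f+2$, and degrees at most $d$. Let $\mathcal M=\mathcal P_o$, so that $h$ is the eccentricity of $o$ in $\mathcal H$. Then the least leakage of an $f$-secure design is exactly*

$$(f+1)h+f.$$

*It is attained by a design (3), (5) with the following properties.*

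*(i) Adding a separate constant to the initial positions, or velocities, of each cluster leaves $y$ unchanged. In particular, the consensus value is hidden.*

*(ii) For given gains, the set of attack-free output signals depends only on $(f,h,d)$.*

*(iii) If the pairs $(x_i(0),v_i(0))$ are i.i.d. Gaussian, the attack-free output is independent of all cluster averages. Its law depends only on $(f,h,d)$, the gains and the covariance of one pair.*

*Proof:* See Appendix D.

By (ii) and (iii), the attack-free outputs do not distinguish between clustered networks with the same depth and degree bound, even if their sizes differ.

Let $\ell^*(N,d,f)$ be the least leakage of an $f$-secure design over all connected graphs with $N$ agents, degrees at most $d$, and at most $d$ monitored agents.

**Corollary 5 (Logarithmic law).** *Let $d\ge8f+12$, $N\ge2f+4$ and $b=\lfloor d/(2f+3)\rfloor-2$. Then*

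$$(f+1)\bigl(\log_d(N-f)-2\bigr)\le\ell^*(N,d,f)\le(f+1)(\log_bN+2).$$

*In particular, $\ell^*=(1+o(1))(f+1)\log N/\log d$ when $\log(f+2)=o(\log d)$ and $\log d=o(\log N)$.*

*Proof:* See Appendix D.

**Remark 1 (Covert attacks).** Suppose a fixed set of at most $s$ measurement channels can also be falsified. Transmit $Zy$, where $Z$ is an $(m+s)\times m$ Vandermonde matrix with distinct nodes. Any $m$ honest channels determine $y$. A stealthy attack must therefore have $u=0$, and then its falsification is zero too. The leakage is unchanged.

### D. Decentralized Monitoring

Let $C^i$ measure the positions of agent $i$ and all its neighbors. This is everything the agent receives while running the protocol.

**Theorem 6 (Every agent as a global monitor).** *For every $N\ge3(f+2)$, there is a connected, positively weighted network with degrees below $8(f+2)$ such that the following hold for every agent $i$.*

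*(i) The pair $(L,C^i)$ is $f$-secure.*

*(ii) The leakage satisfies $\ell(L,C^i)\le4(f+2)(\log_2N)^2$.*

*(iii) If at most $\lfloor f/2\rfloor$ agents are attacked, then $L$ and the agent's measurements on any interval $[0,T]$ determine the attack on that interval and the exact averages of $x(0)$ and $v(0)$.*

*Proof:* See Appendix E.

Parts (i) and (iii) are the kind of guarantee that [2], [3] obtain in discrete time with leakage $N$. For fixed $f$, part (ii) is within one logarithmic factor of the lower bound in Corollary 5.

### E. Networks Without Cluster Structure

**Theorem 7 (General graphs).** *Let $\mathcal G$ be $(f+2)$-connected with minimum degree $\delta\ge4(f+2)$. Let $C$ measure the relative positions of any prescribed set $\mathcal M$ of $f+3$ agents. There is a Laplacian on $\mathcal G$, with connected support, such that the consensus value is unobservable,*

$$\ell(L,C)\le204\,(f+2+\ln\delta)\,N/\delta,$$

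*and every stealthy $f$-attack satisfies $(\partial_t^2+\gamma\partial_t+\alpha)^Nu=0$. In particular, the design is weakly $f$-secure, and every $f$-attack that stays stealthy forever decays exponentially.*

*Proof:* See Appendix F.

**Remark 2 (Sharpness).** Take a clustered network whose cluster graph is a path, with equal clusters and $\mathcal M$ inside an end cluster. Theorem 1(i) gives $\ell\ge fN/\delta$. So the bound in Theorem 7 has the optimal worst-case order when $f\ge\ln\delta$.

### F. Attack Detection Procedure

The design of Theorem 4 is implemented as follows.

1. Build $A_1,\dots,A_m$ from a breadth-first tree of $\mathcal H$, as in Appendix D.
2. Draw the frames once and install the weights (3). They may be published.
3. Form the residuals $r_j=\pi_j(\mathcal D-\mu)y_j$.
4. Raise an alarm if some residual is nonzero.

Without attack, the residuals vanish for every initial state. By Appendix B, they cannot all vanish on an open interval on which an $f$-attack is nonzero. Their total differential order is $2\ell$, and their coefficients depend only on $f,h,d$ and the gains. The monitor needs no further model of the network.

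## IV. Illustrative Examples

*An explicit design.* Let $f=1$. Join a root cluster of three agents to $c$ leaf clusters of three agents, so that $N=3c+3$ and $h=1$. Define the following vectors, each zero elsewhere:

- $s=(0,1,-1)$ and $s'=(2,-1,-1)$ on the root;
- $z=(2,-1,-1)$ on every leaf cluster.

Use weight $1$ inside the root, weight $c$ inside each leaf, and weight $1-s_iz_j/4$ between root agent $i$ and leaf agent $j$. Then

$$Ls'=Ns',\qquad Ls=Ns+\tfrac12z,\qquad Lz=Nz+\tfrac{3c}{2}s.$$

The outputs $s^\top x$ and $s'^\top x$ have leakage $3$ for every $c$, which equals the lower bound.

Suppose both outputs vanish. The first identity gives $s'^\top u=0$, so the attacked agent is not in the root. The second then gives $z^\top x=0$, and the third gives $z^\top u=0$. Hence $u=0$.

*A large network.* Let $f=2$, and place clusters of four agents on a complete $10$-ary tree of height $5$. There are $444{,}444$ agents, each of degree at most $47$. By Theorem 4, a monitor at the root can detect every attack on two agents while learning $34$ of the $888{,}888$ initial values' linear functionals. No design on this graph and monitored set learns fewer.

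## V. Conclusions

On clustered networks with clusters of at least $f+2$ agents, detecting all $f$-attacks from one cluster costs exactly $(f+1)h+f$ observable modes. The cost depends on the depth of the network and not otherwise on its size. Suitable sparse networks allow logarithmic leakage to one monitor, or polylogarithmic leakage to all agents at once.

The results assume exact weights and noiseless measurements, and we have not bounded the sensitivity of the residuals to noise. The lower bound does not cover secret switching or monitors that receive alarm messages. The exact cost on general graphs, and the need for the second logarithm in Theorem 6, remain open.

## Appendix A: Proof of Theorem 1

Write $OL=\Lambda O$ and $C=\Gamma O$. The pair $(\Lambda,\Gamma)$ is observable. Let $O_F$ consist of the columns $Oe_i$ with $i\in F$, and put

$$P_F(\lambda)=\begin{bmatrix}\lambda I-\Lambda&O_F\\ \Gamma&0\end{bmatrix}.$$

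Since $O$ is onto, every smooth solution of $P_F(\mathcal D)(\xi,u_F/\alpha)=0$ lifts to a solution of (2) with $Ox=\xi$ and $y=0$. This gives two necessary conditions for $|F|=f$.

- *Weak security makes $P_F(\lambda)$ injective for some $\lambda$.* Otherwise $P_F$ has a nonzero real polynomial kernel vector, whose input part is nonzero by observability. Substitute $\mathcal D$ for $\lambda$ and apply the result to a bump function supported in $(0,T)$. This is a stealthy attack that starts after time $0$.
- *Security makes $P_F(\lambda)$ injective for every $\lambda$.* A kernel vector again has nonzero input part. Multiply it by $e^{st}$, where $s^2+\gamma s+\alpha\lambda=0$. The real or imaginary part is a stealthy attack.

Let $K_j=\{\xi:\Gamma\Lambda^k\xi=0\text{ for }0\le k<j\}$. Then $K_0=\mathbb R^\ell$, $K_{j+1}\subseteq K_j\cap\ker\Gamma$ and $\Lambda K_{j+1}\subseteq K_j$. For $i\in\mathcal V_j$ we have $Oe_i\in K_j$, because $CL^ke_i=0$ for $k<j$.

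Thus, for $0\le j\le h$ and any $f$-set $F\subseteq\mathcal V_j$, the pencil restricts to

$$\Psi_F(\lambda):K_{j+1}\times\mathbb R^F\to K_j,\qquad(\xi,c)\mapsto(\lambda I-\Lambda)\xi+O_Fc,$$

with the spaces complexified when $\lambda$ is complex. Injectivity gives $\dim K_j-\dim K_{j+1}\ge f$. Summing over $j$ proves (i).

For (ii), suppose the design is $f$-secure and equality holds for some $j<h$. For every $f$-set $F\subseteq\mathcal V_j$, the map $\Psi_F(\lambda)$ is then square and invertible for all $\lambda\in\mathbb C$. Its determinant is therefore a nonzero constant.

Fix an $f$-set $F\subseteq\mathcal V_{j+1}$. For $i\in\mathcal V_j\setminus F$, solve

$$(\lambda I-\Lambda)\xi(\lambda)+O_Fc(\lambda)=Oe_i.$$

By Cramer's rule, $\xi$ is polynomial. Each entry of $c$ is, up to sign, a ratio of two of the constant determinants. So $(\lambda I-\Lambda)\xi(\lambda)$ is constant, and comparing degrees gives $\xi=0$. Hence $Oe_i\in\operatorname{Im}O_F$ for all $i\in\mathcal V_j$.

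For $i\in F$, the vector $Le_i$ is supported in $\mathcal V_j$. It follows that $\Lambda Oe_i=OLe_i\in\operatorname{Im}O_F$. Thus $\operatorname{Im}O_F$ is a $\Lambda$-invariant subspace of $\ker\Gamma$ of dimension $f$, contradicting observability.

The dimension therefore drops by at least $f+1$ for each $j<h$, and by at least $f$ for $j=h$. ∎

## Appendix B: Proof of Proposition 2

By (4), output $j$ generates an $L$-invariant row space of dimension at most $\deg\pi_j$. This proves the leakage bound.

Fix an $f$-set $F$. Let $p_i\in\mathbb R^m$ be the row of $\Phi_{a(i)}$ that belongs to agent $i$, with entries $p_{ji}$. From (2) and (4),

$$(\mathcal D-\mu-A_j)U_j^\top x=-U_j^\top u/\alpha.$$

Multiplying by the row $(q_{ja}(\mathcal D-\mu))_a$ gives

$$\pi_j(\mathcal D-\mu)y_j=-\frac1\alpha\sum_{i\in F}p_{ji}\,q_{j,a(i)}(\mathcal D-\mu)u_i.$$

By (1), it suffices to show that almost surely the $m\times f$ matrix

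$$S_F(\lambda)=\bigl[p_{ji}\,q_{j,a(i)}(\lambda)\bigr]$$

is injective for every $\lambda\in\mathbb C$.

*Unconstrained entries.* First let $p$ range over $\mathbb C^{mf}$. Let $Z$ be a nonempty finite set containing the zeros of all the $q_{ja}$ that are not identically zero. Consider the triples $(p,\lambda,[c])$ with $[c]\in\mathbb P^{f-1}$ and $S_F(\lambda)c=0$.

For fixed $(\lambda,c)$, each row is a linear equation in $p$, and different rows involve disjoint variables. There are three cases.

1. Suppose $\lambda\in Z$. Any column in the support of $c$ makes at least $m-1=f$ of the equations nontrivial. These triples have dimension at most $(f-1)+(mf-f)<mf$.
2. Suppose $\lambda\notin Z$, and some column in the support of $c$ involves no identically zero polynomial. Then all $m$ equations are nontrivial. These triples have dimension at most $1+(f-1)+(mf-m)<mf$.
3. Otherwise, every column in the support of $c$ involves an identically zero polynomial. By hypothesis its other polynomials never vanish, so they are constant. The equations do not depend on $\lambda$, and $p$ already occurs in case 1.

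The bad values of $p$ thus lie in a proper algebraic subset, whose real points have measure zero.

*Frames.* Within one cluster $a$, all columns of $S_F(\lambda)$ arise by applying the same matrix $\operatorname{diag}_j(q_{ja}(\lambda))$ to the vectors $p_i$. Provided these vectors are independent, injectivity depends only on the subspaces $\operatorname{span}\{p_i:i\in F\cap\mathcal P_a\}$.

Any $k\le f$ rows of $\Phi_a$ are independent almost surely. Indeed, $k<N_a$ coordinate vectors remain independent after projection onto $\mathbf 1^\perp$, and almost surely after a further projection onto a random $m$-dimensional subspace.

The law of $\Phi_a$ is invariant under right multiplication by orthogonal matrices. The span of these rows is therefore uniformly distributed, just as it is for independent standard Gaussian vectors $p_i$. The failure probability is zero for Gaussian vectors, and hence for frames. A union over the finitely many sets $F$ completes the proof. ∎

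## Appendix C: Proof of Lemma 3

We use induction on $\eta$. For $\eta=0$, take $A=[\theta_0]$.

For $\eta\ge1$, the function $\varphi$ has exactly $\eta$ zeros $\theta'_1,\dots,\theta'_\eta$, one between each pair of consecutive poles, and $\varphi'<0$ at each of them. Hence

$$\frac1{\varphi(\lambda)}=\lambda-\beta-\sum_{k=1}^{\eta}\frac{b_k}{\lambda-\theta'_k},\qquad\beta\in\mathbb R,\quad b_k>0.$$

Let $\eta_c$ be the height of the subtree at a child $c$ of $o$. Divide the $k$th term of the sum equally among the children with $\eta_c+1\ge k$. Some child has $\eta_c=\eta-1$, so every term is assigned.

The share of child $c$ has the form $w_c^2\varphi_c$, where $w_c>0$ and $\varphi_c$ has $\eta_c+1$ poles in $(\theta_0,\theta_\eta)$, with positive residues summing to one. Let $A_c$ realize $\varphi_c$ by induction. Assemble $A$ from the blocks $A_c$, with $A_{oo}=\beta$ and $A_{oc}=A_{co}=w_c$.

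The Schur complement of $\lambda I-A$ at $o$ is $\lambda-\beta-\sum_cw_c^2\varphi_c=1/\varphi$. This proves the resolvent identity. Outside $[\theta_0,\theta_\eta]$, the blocks $\lambda I-A_c$ are invertible and $\varphi$ is finite and nonzero, so $\lambda I-A$ is invertible. For $a$ in the subtree at $c$,

$$e_o^\top(\lambda I-A)^{-1}e_a=\varphi(\lambda)\,w_c\,e_c^\top(\lambda I-A_c)^{-1}e_a\ne0.\qquad∎$$

## Appendix D: Proofs of Theorem 4 and Corollary 5

**Theorem 4.** The lower bound is Theorem 1(ii). For the construction, take a breadth-first tree of $\mathcal H$ rooted at $o$, and the disjoint intervals $I_j=(\frac{j-1}{2m},\frac j{2m})$.

- For $j\le f$, apply Lemma 3 to the whole tree, with $h+1$ poles in $I_j$.
- For $j=m$, apply it to the tree truncated at depth $h-1$, with $h$ poles in $I_m$, and extend the matrix by zeros.

Choose the poles $\theta_{jk}$ and residues $\rho_{jk}$ as functions of $(f,h)$ only, and put $\pi_j=\prod_k(\lambda-\theta_{jk})$. Then $\|A_j\|\le1/2$. Also $\pi_j(A_j)e_o=0$, because $e_o$ has spectral components only at these poles.

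If $a$ has depth less than $h$, Lemma 3 places all zeros of $q_{ja}$ in $I_j$. No two of these polynomials then share a zero.

If $a$ has depth $h$, then $q_{ma}=0$. For $j\le f$, the resolvent entry is nonzero and is $O(\lambda^{-h-1})$ at infinity, so $q_{ja}$ is a nonzero constant.

Proposition 2 now gives an $f$-secure design with $\ell\le f(h+1)+h=(f+1)h+f$.

To prove (i)–(iii), project $e_o$ onto the $\theta_{jk}$-eigenspace of $A_j$, normalize, and apply $U_j$. Call the result $\psi_{jk}$. These vectors are orthonormal and sum to zero on every cluster, and

$$L\psi_{jk}=(\mu+\theta_{jk})\psi_{jk},\qquad y_j=\sum_k\sqrt{\rho_{jk}}\;\psi_{jk}^\top x.$$

The initial state enters $y$ only through the pairs $(\psi_{jk}^\top x(0),\psi_{jk}^\top v(0))$, by a linear map that depends only on $(f,h,d)$ and the gains. These pairs can take arbitrary values and are unaffected by clusterwise constants. This proves (i) and (ii).

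Under the prior in (iii), the pairs are independent centered Gaussians with the prior covariance. They are uncorrelated with, and hence independent of, the cluster averages. ∎

**Corollary 5.** More than $N-f$ agents lie within distance $h$ of $\mathcal M$. Their number is at most $d+d^2+\dots+d^{h+1}\le d^{h+2}$. Theorem 1 gives the lower bound.

For the upper bound, form $\lfloor N/(f+2)\rfloor$ clusters with sizes between $f+2$ and $2f+3$. Arrange them as a $b$-ary tree filled level by level. The degrees and the root size are at most $(b+2)(2f+3)\le d$, and $h\le\log_bN+1$. Apply Theorem 4. ∎

## Appendix E: Proof of Theorem 6

*The graph.* Put $r=f+2$, and let $h\ge1$ be maximal with $r(2^{h+1}-1)\le N$. Write

$$N-r(2^{h+1}-1)=\sum_{k=0}^h\epsilon_k2^k,$$

with $\epsilon_k\in\{0,1\}$ for $k<h$ and $0\le\epsilon_h<2r$. Let $\mathcal H$ be the complete binary tree of height $h$, and give each cluster at level $k$ exactly $r+\epsilon_k$ agents. The closed neighborhood of any agent is a union of clusters with at most $2(r+1)+2(3r-1)=8r$ agents.

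*The spectrum.* Let $Q$ have the normalized cluster indicators as columns. Then $L_0Q=Q\Theta$, where $\Theta_{aa}=\sum_{b\sim a}N_b$, $\Theta_{ab}=-\sqrt{N_aN_b}$ for $a\sim b$, and the other entries are zero.

The space $\mathbb R^n$ is the orthogonal sum of the following $\Theta$-invariant subspaces.

- The vectors constant on each level. This subspace has dimension $h+1$.
- For each node at level $k<h$, the vectors supported on its two child subtrees, constant on each level of either subtree, and opposite on the two. This subspace has dimension $h-k$, and the action of $\Theta$ on it depends only on $k$.

Hence the minimal polynomial $\pi$ of $\Theta$ has degree $\nu\le(h+1)(h+2)/2$.

*Part (i).* For all $o$ and $a$, the polynomial $\pi(\lambda)e_o^\top(\lambda I-\Theta)^{-1}e_a$ is nonzero. Its leading coefficient is the product of the entries of $\Theta$ along the path from $o$ to $a$.

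Let $Z$ be the finite set of zeros of all these polynomials. Choose real numbers $\tau_1,\dots,\tau_m$ so that the sets $Z+\tau_j$ are disjoint. Put $A_j=\varepsilon(\Theta+\tau_jI)$, with $\varepsilon>0$ small enough that $\|A_j\|\le1/2$.

With $\pi_j$ the minimal polynomial of $A_j$, the zeros of $q_{ja}$ lie in $\varepsilon(Z+\tau_j)$. Proposition 2 therefore applies to every root $o$, and almost every choice of frames works for all roots together. Each agent can compute the outputs (5) of its own cluster.

*Part (ii).* The vectors supported on $\mathcal P_a$ have a basis consisting of $Qe_a$, the vectors $U_je_a$, and eigenvectors of $L$ with eigenvalue $\mu$. By (4) and $LQ=Q\Theta$, each basis vector generates an invariant subspace of dimension at most $\nu$. Hence

$$\ell(L,C^i)\le8r\nu\le4r(h+1)(h+2).$$

Finally, $2^{h+1}\le N/3+1\le N/2$, so $h+2\le\log_2N$.

*Part (iii).* Take two trajectories with the same measurements, each with at most $\lfloor f/2\rfloor$ attacked agents. Their difference has zero output and an input supported on at most $f$ agents. By (i), the two inputs agree.

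The difference is then attack-free, so its initial position and velocity lie in $\ker O$. The projector $\mathbf 1\mathbf 1^\top/N$ is a polynomial in $L$, and $x_i$ is measured. Hence $\mathbf 1^\top$ lies in the row space of $O$, and the initial averages agree. ∎

## Appendix F: Proof of Theorem 7

Put $k=f+2$, so that $|\mathcal M|=k+1$. We find a small backbone, attach the other agents to it with equal total weights, and then locate the zeros.

### 1. A small backbone

This auxiliary step is a rooted variant of connected domination [17], [18]. It uses random sampling and the standard uncrossing argument [19].

Every agent has at least $\delta/2\ge2k$ neighbors outside $\mathcal M$. Select each agent outside $\mathcal M$ independently with probability $p=\min\{1,16(k+\ln\delta)/\delta\}$. By the Chernoff bound, a given agent has fewer than $2k$ selected neighbors with probability at most $e^{-k}/\delta$. For each such agent, add $2k$ of its neighbors outside $\mathcal M$. Taking expectations gives a set $B_0\subseteq\mathcal V\setminus\mathcal M$ in which every agent has at least $2k$ neighbors, with

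$$|B_0|\le17(k+\ln\delta)N/\delta.$$

For $X\subseteq B\subseteq\mathcal V$, let $\mathcal N(X)$ be the set of neighbors of $X$ in $B\setminus X$. Choose a minimal set $B\supseteq B_0\cup\mathcal M$ such that

$$|\mathcal N(X)|\ge k\quad\text{for every nonempty }X\subseteq B\setminus\mathcal M. \tag{6}$$

Such a set exists because $\mathcal V$ satisfies (6). Call $X$ *tight* if equality holds. By minimality, each vertex of $B\setminus(B_0\cup\mathcal M)$ lies in $\mathcal N(X)$ for some tight $X$. We show that these boundaries contain at most $4|B_0|$ vertices in total.

The following inequality of indicator functions holds pointwise:

$$1_{\mathcal N(X)}+1_{\mathcal N(Y)}\ge1_{\mathcal N(X\cap Y)}+1_{\mathcal N(X\cup Y)}.$$

If $X$ and $Y$ are tight and intersect, (6) forces equality, and both $X\cap Y$ and $X\cup Y$ are tight.

Take a maximal laminar family $\mathcal F$ of tight sets. Its boundaries cover all tight boundaries. Otherwise, choose an uncovered vertex and a tight set $Y$ with that vertex in its boundary, crossing as few members of $\mathcal F$ as possible. By maximality, $Y$ crosses some $X\in\mathcal F$. Both $X\cap Y$ and $X\cup Y$ cross fewer members, and one has the vertex in its boundary. This is a contradiction.

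Every tight set contains at least $k$ vertices of $B_0$, since any of its vertices has $2k$ neighbors in $B_0$. Similarly, if $X\subset Y$ are tight and $Y\not\subseteq X\cup\mathcal N(X)$, then $Y\setminus X$ contains at least $k$ vertices of $B_0$.

View $\mathcal F$ as a forest under inclusion and split it into chains. Each chain starts at a leaf or at a set with at least two children, and continues upward through sets with one child. There are at most twice as many chains as leaves.

Mark the first set of each chain. After marking $X$, mark the first later set in the chain that is not contained in $X\cup\mathcal N(X)$. The leaves and the differences between consecutive marked sets in a chain are pairwise disjoint, and each contains at least $k$ vertices of $B_0$. So at most $2|B_0|/k$ sets are marked.

Consider a marked set $X$ and the unmarked sets that follow it, ending with $Y$. Their boundaries all lie in $\mathcal N(X)\cup\mathcal N(Y)$, which has at most $2k$ vertices. This gives the total $4|B_0|$, and hence

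$$|B|\le5|B_0|+k+1\le6|B_0|.$$

Every component of $\mathcal G[B]$ contains a vertex of $B_0$. Applying (6) to its unmonitored vertices shows that it contains at least $k$ of the $k+1$ monitored agents. So $\mathcal G[B]$ is connected.

### 2. Weights and leakage

Let $R=\mathcal V\setminus B$. Give the edges inside $B$ free positive weights. Join each $v\in R$ to its neighbors in $B_0$ with positive weights $w_{vb}$ that sum to $1$. All other weights are zero. The support is connected.

Any vector $z$ supported on $R$ with $\sum_vw_{vb}z_v=0$ for all $b\in B$ satisfies $Lz=z$ and $Cz=0$. Such vectors form a space of dimension at least $|R|-|B|$. Therefore

$$\ell\le2|B|\le204(k+\ln\delta)N/\delta.$$

The consensus value is unobservable because $C\mathbf 1=0$ and $L\mathbf 1=0$.

### 3. Reduction to a matrix pencil

If $y\equiv0$, then $x=x'+c(t)\mathbf 1$ with $x'$ zero on $\mathcal M$. With $\kappa=-\mathcal Dc$,

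$$(L-\mathcal D)x'+\kappa\mathbf 1=u/\alpha. \tag{7}$$

Thus $T_F(\mathcal D)$ annihilates $(x'_{\mathcal V\setminus\mathcal M},\kappa)$, where

$$T_F(\lambda)=\bigl[(L-\lambda I)_{\mathcal V\setminus F,\ \mathcal V\setminus\mathcal M}\quad\mathbf 1\bigr].$$

By (1) and (7), it suffices to choose weights for which the gcd of the maximal minors of $T_F$ divides $(\lambda-1)^N$ whenever $|F|\le f$. Let $w$ denote free affine coordinates for the weights in step 2.

### 4. A nonzero minor

Let $|F|\le k$. We specialize the weights to a forest, in the spirit of the all-minors matrix-tree theorem [20].

There are $|F|$ disjoint paths from $F$ to $\mathcal M$ in the weighted graph whose noninitial vertices lie in $B$. This follows from Menger's theorem. Indeed, after deleting fewer than $k$ vertices, each remaining agent of $R$ still has a neighbor in $B_0$, and by (6) each remaining agent of $B$ still reaches $\mathcal M$ inside $B$.

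Stop each path at its first monitored agent. Let $\mathcal M'$ be the set of unused monitored agents, and choose $i_0\in\mathcal M'$. Extend the parts of the paths inside $B$ to a spanning forest of $\mathcal G[B]$ with one monitored agent per tree and with $i_0$ isolated. This is possible because every component of $\mathcal G[B]-i_0$ meets $\mathcal M$, by (6).

Set the weights inside $B$ to $\omega$ on this forest and to zero elsewhere. Row $i_0$ of $T_F$ becomes $(0,\dots,0,1)$. One maximal minor is therefore

$$\pm\det(L-\lambda I)_{\mathcal V\setminus(F\cup\mathcal M'),\ \mathcal V\setminus\mathcal M}.$$

To extract its coefficient of $\omega^{|B\setminus\mathcal M|}$, replace the columns in $B\setminus\mathcal M$ by those of the unit-weight forest Laplacian. Each row in $R\setminus F$ then has the single nonzero entry $1-\lambda$. The coefficient is

$$(1-\lambda)^{|R\setminus F|}\,\Delta, \tag{8}$$

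where $\Delta$ depends only on the weights $w_{vb}$ with $v\in F\cap R$.

The polynomial $\Delta$ is nonzero. To see this, let each $v\in F\cap R$ put all its weight on the second vertex of its path. Up to sign, $\Delta$ becomes a minor of the forest Laplacian with one row and one column deleted from each tree. This minor is $\pm1$ by the matrix-tree theorem.

In particular, $T_F$ has full column rank over $\mathbb R(\lambda,w)$ whenever $|F|\le f+2$.

### 5. The common factor

Let $|F|\le f$, and let $g\in\mathbb R[\lambda,w]$ be the gcd of the maximal minors of $T_F$. We claim that $g$ does not involve the weight $w_e$ of any edge $e=\{a,b\}$ inside $B$.

Suppose it does. Then $\partial T_F/\partial w_e$ is a constant rank-one matrix. Its range is spanned by the restriction $z\ne0$ of $e_a-e_b$ to $\mathcal V\setminus F$. Every maximal minor has degree at most one in $w_e$, so its quotient by $g$ is free of $w_e$.

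By Cramer's rule, the column space of $T_F$ over $\mathbb R(\lambda,w)$ has a basis whose entries are, up to sign, ratios of maximal minors. These entries are free of $w_e$. The column space is therefore closed under $\partial/\partial w_e$, so it contains $z$.

Write $T_F\xi=z$, with $\xi\ne0$. Deleting rows $a$ and $b$, where present, gives $T_{F\cup\{a,b\}}\xi=0$. This contradicts step 4 and proves the claim.

Thus $g$ is unaffected by the specialization in step 4, and it divides the coefficient (8). By Gauss's lemma, the gcd of the minors in $\mathbb R(w)[\lambda]$ divides $(\lambda-1)^N$. Clearing denominators in Bézout's identity shows that

$$\chi_F(w)(\lambda-1)^N$$

is a polynomial combination of the minors, for some nonzero polynomial $\chi_F$.

Choose admissible positive weights with $\chi_F(w)\ne0$ for all $|F|\le f$. By step 3, every stealthy attack satisfies $(\mathcal D-1)^Nu=0$, which is the stated equation. A nonzero solution is analytic, so it cannot vanish on an initial interval. It decays exponentially because $s^2+\gamma s+\alpha$ is Hurwitz. ∎
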